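\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hF}{\widehat F}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof that Gradient Descent\\ Agnostically Learns a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Cao and Gu showed that gradient descent on the empirical square loss of a single neuron reaches population risk $O(\opt)+\eps$ for strictly increasing activations and $O(\opt^{1/2})+\eps$ for the ReLU, with arbitrary bounded labels. We give a short proof of their theorem. Some step of gradient descent must make little progress towards the best neuron, and an inequality about a single example shows that little progress forces small risk. The only outside results used are Hoeffding's inequality and the textbook generalization bound for Lipschitz losses of linear predictors. Under the same assumptions, the proof lowers the approximation factor from cubic to quadratic in the condition number of the activation, and gives $O(\opt)+\eps$ for the ReLU too. We also correct the original iteration count, which is too small in one range of parameters.
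\end{abstract}

\section{Introduction}
Let $\mathcal D$ be a distribution of pairs $(x,y)\in\R^d\times\R$, and let $\sigma:\R\to\R$ be non-decreasing and $L$-Lipschitz. The population risk of the neuron with weights $w$, and the best risk on the unit ball, are
\[
F(w):=\tfrac12\,\E\big[(\sigma(w^\top x)-y)^2\big],\qquad
v\in\operatorname*{argmin}_{\norm w\le1}F(w),\qquad \opt:=F(v).
\]
An agnostic learner has to compete with $\opt$ without any model of how $y$ depends on $x$.

The main theorem of \citet[Theorem 3.3]{fcg} says that plain gradient descent on the empirical risk is such a learner, although its objective is nonconvex. Their proof introduces two auxiliary losses. It controls one of them by an induction along the trajectory, carried out once for each type of activation, then passes to the other, and finally to $F$. For the ReLU it also imports a geometric lemma of \citet{ys}, and it needs uniform convergence for a discontinuous loss.

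Our proof consists of three observations, each proved in a few lines.
\begin{enumerate}[1)]
\item \textbf{A stopping rule} (Lemma \ref{lem:stop}). Stop at the first step that reduces $\norm{w_t-v}^2$ by at most $1/T$. This happens before time $T$, at a point no farther from $v$ than the origin is. No property of the loss is involved, so this replaces both inductions.
\item \textbf{Strictly increasing activations} (Lemma \ref{lem:increasing}). Tangent and secant slopes of $\sigma$ are comparable. The progress of a step therefore bounds the empirical risk itself, and no auxiliary loss is needed.
\item \textbf{ReLU} (Lemma \ref{lem:wedge}). In suitable coordinates, there is one fixed wedge of the plane on which both neurons are active and their outputs differ. A fixed Lipschitz function supported on this wedge handles both the geometry and the sampling error.
\end{enumerate}
Theorem \ref{thm:main} gives the resulting bounds for every number of iterations, and Corollary \ref{cor:fcg} recovers the theorem of Frei, Cao and Gu. For strictly increasing activations, their printed iteration count must be enlarged when the inputs are large. Appendix \ref{app:comparison} shows that the statement is false otherwise.

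\section{Related work}
\noindent\textbf{Agnostic learning:} The closest earlier simplification is the proxy convexity framework of \citet{fg}. It abstracts the optimization step of the ReLU proof, but keeps the auxiliary loss and refers to \citet{fcg} for the passage to $F$. Guarantees of $O(\opt)+\eps$ for gradient methods on the ReLU square loss were obtained by \citet{dktz} and \citet{atv}. Their approximation factors are better than ours and they allow unbounded inputs. However, they assume (approximate) isotropy and anti-concentration, so their theorems do not contain the one considered here. Other works, such as \citet{dgkks} and \citet{ggks}, minimize a convex surrogate and thus concern a different algorithm.

\medskip
\noindent\textbf{Proof techniques:} Charging the loss to the decrease of $\norm{w_t-v}^2$ is classical. It was done for linear regression by \citet{clw}, and for single neurons by \citet{kkks} and \citet{fcg}. Lemma \ref{lem:increasing} is a noisy form of the quasar-convexity of generalized linear models; see \citet[Lemma 3]{ww}. A related pointwise comparison for the convex surrogate appears in \citet{ggks}. For the ReLU, the idea of working in the plane of $w$ and $v$, on the region where both neurons are active, comes from \citet{ys}. Bounding a nonnegative empirical process from below through a Lipschitz minorant is familiar from the small-ball method \citep{mendelson}. Our contribution is the particular minorant and the way these ideas are combined.

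\section{Agnostic learning setting}
Throughout, $\norm x\le B$ and $|y|\le B_Y$ almost surely. We write $\hE$ for the average over $n$ i.i.d.\ samples from $\mathcal D$, and $\hF(w):=\frac12\hE[(\sigma(w^\top x)-y)^2]$. Gradient descent is the iteration
\[
w_0=0,\qquad w_{t+1}=w_t-\eta\nabla\hF(w_t),\qquad
\nabla\hF(w):=\hE\big[(\sigma(w^\top x)-y)\,\sigma'(w^\top x)\,x\big].
\]
Where $\sigma$ is not differentiable, $\sigma'\in[0,L]$ denotes a fixed subderivative. For the ReLU $\sigma(z)=z_+=\max\{z,0\}$, we take $L=1$ and $\sigma'(0)=1$. These conventions and the next two assumptions follow \citet{fcg}.

\begin{assumption}\label{as:increasing}
There is $\gamma>0$ such that $\sigma'\ge\gamma$ on $[-2B,2B]$. We put $\kappa:=L/\gamma\ge1$.
\end{assumption}

\begin{assumption}\label{as:spread}
We have $d\ge2$, and there are $\alpha,\beta>0$ such that, for every orthonormal pair $e_1,e_2$, the vector $(e_1^\top x,e_2^\top x)$ has density at least $\beta$ on the disc of radius $\alpha$ about the origin.
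\end{assumption}

Fix $\delta\in(0,1)$. Let $\Lambda\le B^2$ be the largest eigenvalue of $\E[xx^\top]$, and set
\[
a:=\big(\max\{|\sigma(B)|,|\sigma(-B)|\}+B_Y\big)^2,\qquad
\eps_n:=\sqrt{\log(4/\delta)/n},\qquad R:=\opt+a\eps_n.
\]

\begin{theorem}\label{thm:main}
Let $0<\eta\le1/(2L^2B^2)$, and let $T\ge1$ be an integer. In each case below, with probability at least $1-\delta$, the stated bound holds for some $t<T$.
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:increasing},
\[
F(w_t)\le2\kappa^2\,\opt+10\kappa^2a\eps_n+\frac{\kappa}{\eta T}.
\]
\item For the ReLU under Assumption \ref{as:spread}, with $\mu:=\alpha^4\beta/768$,
\[
F(w_t)\le2\,\opt+\Lambda\min\Big\{1,\ \frac{3B^2R}{\mu^2}+\frac1{\mu\eta T}\Big\}.
\]
\end{enumerate}
\end{theorem}

Every step size allowed by \citet{fcg} is allowed here, and their bounds follow by choosing $T$.

\begin{corollary}[The theorem of Frei, Cao and Gu]\label{cor:fcg}
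The iterate in Theorem \ref{thm:main} satisfies the following.
\begin{enumerate}[(a)]
\item In case (a), if $T\ge(10\kappa^2\eta R)^{-1}$, then
\[
F(w_t)\le12\kappa^3\,\opt+20\kappa^3a\log^{1/2}(4/\delta)\,n^{-1/2}.
\]
\item In case (b), let $\nu:=\alpha^4\beta/(8\sqrt2)$ and suppose, as they do, that $\opt\le1$. If $T\ge(\eta BR^{1/2})^{-1}$, then
\[
F(w_t)\le206\max\{1,\Lambda\}\,B\nu^{-1}\Big(\opt^{1/2}+a^{1/2}\log^{1/4}(4/\delta)\,n^{-1/4}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\kappa/(\eta T)\le10\kappa^3R$. In (b), put $q:=BR^{1/2}/\mu$. The minimum in the theorem is at most $\min\{1,3q^2+q\}\le3q\le204B\nu^{-1}R^{1/2}$. The term $2\,\opt\le2R^{1/2}$ is absorbed because Assumption \ref{as:spread} gives $\nu\le\pi\alpha^4\beta/4\le\Lambda\le B\Lambda^{1/2}\le B\max\{1,\Lambda\}$.
\end{proof}

The iteration count in (b) is the original one. The original count in (a) is $\lceil(\eta\gamma LBR)^{-1}\rceil$, which meets our condition whenever $\gamma^3B\le10L$. For the sigmoid, $\tanh$ and softplus this holds for every $B$. Appendix \ref{app:comparison} treats the remaining range and compares the constants.

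The rest of this section proves Theorem \ref{thm:main}. Define the \emph{progress} at $w$, and a ball around $v$, by
\[
P(w):=2\langle\nabla\hF(w),w-v\rangle-\eta\norm{\nabla\hF(w)}^2,\qquad
W:=\{w:\norm{w-v}\le\norm v\}.
\]

\begin{lemma}\label{lem:stop}
For every sample, there is $t<T$ with $w_t\in W$ and $P(w_t)\le1/(\eta T)$.
\end{lemma}

\begin{proof}
Expanding the square gives $\norm{w_{t+1}-v}^2=\norm{w_t-v}^2-\eta P(w_t)$. The squared distance starts at $\norm v^2\le1$, so it cannot drop by more than $1/T$ in each of the first $T$ steps. Take the first $t$ at which it does not. All earlier steps reduced the distance, so $w_t\in W$.
\end{proof}

It remains to show that any $w\in W$ with small progress has small risk. For an example $(x,y)$, write
\[
r:=\sigma(w^\top x)-y,\qquad \xi:=\sigma(v^\top x)-y,\qquad u:=(w-v)^\top x,\qquad p:=\sigma'(w^\top x).
\]
Then $\nabla\hF(w)=\hE[prx]$. By Jensen's inequality, $\eta\norm{\nabla\hF(w)}^2\le\eta B^2\,\hE[p^2r^2]\le\hE[pr^2]/(2L)$, and so
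\begin{equation}\label{eq:progress}
P(w)\ge\hE\Big[p\Big(2ru-\frac{r^2}{2L}\Big)\Big].
\end{equation}

We need two standard probability bounds. Since $0\le\xi^2\le a$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\hF(v)=\tfrac12\hE[\xi^2]\le R
\end{equation}
except with probability $\exp(-8n\eps_n^2)\le\delta/2$. The second is the Rademacher bound for linear predictors.

\begin{fact}[{\citealp[Theorem 26.12]{ssbd}}]\label{fact:uniform}
Let $(x,\zeta)$ be a random pair with $\norm x\le B$. Suppose that for each $\zeta$, the map $z\mapsto\phi(z,\zeta)$ is $K$-Lipschitz and at most $c$ in absolute value on $[-B,B]$. With probability at least $1-\delta/4$, every $e$ with $\norm e\le1$ satisfies
\[
\E\,\phi(e^\top x,\zeta)-\hE\,\phi(e^\top x,\zeta)\le\frac{2KB}{\sqrt n}+c\sqrt{\frac{2\log(8/\delta)}n}\le2(KB+c)\,\eps_n.
\]
\end{fact}

\subsection{Strictly increasing activations}

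\begin{lemma}\label{lem:increasing}
Under Assumption \ref{as:increasing}, every $w\in W$ satisfies $\hF(w)\le2\kappa^2\hF(v)+\kappa P(w)$.
\end{lemma}

\begin{proof}
Both $w^\top x$ and $v^\top x$ lie in $[-2B,2B]$. Hence $p\in[\gamma,L]$, and $r-\xi=su$ for a secant slope $s\in[\gamma,L]$. Using in turn $s\le L$, $2r\xi\le r^2+\xi^2$ and $1/\kappa\le p/s\le\kappa$, we get
\[
p\Big(2ru-\frac{r^2}{2L}\Big)\ge\frac ps\Big(2r(r-\xi)-\frac{r^2}2\Big)\ge\frac ps\Big(\frac{r^2}2-\xi^2\Big)\ge\frac{r^2}{2\kappa}-\kappa\xi^2.
\]
By \eqref{eq:progress}, averaging gives $P(w)\ge\hF(w)/\kappa-2\kappa\hF(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Put $M:=2\kappa\sqrt a$. From $2\gamma B\le\sigma(B)-\sigma(-B)\le2\sqrt a$ we get $LB\le M/2$, so $|\sigma(v^\top x+z)-y|\le\sqrt a+LB\le M$ for $|z|\le B$. Apply Fact \ref{fact:uniform} with $e=w-v$, $\zeta=(v^\top x,y)$ and $\phi(z,\zeta)=\frac12(\sigma(v^\top x+z)-y)^2$, for which $K=LM$ and $c=M^2/2$. It gives $F\le\hF+2M^2\eps_n$ on $W$. This and \eqref{eq:hoeffding} hold together with probability at least $1-\delta$. By Lemma \ref{lem:increasing}, the iterate of Lemma \ref{lem:stop} then satisfies
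\[
F(w_t)\le2\kappa^2R+\frac\kappa{\eta T}+8\kappa^2a\eps_n.\qedhere
\]
\end{proof}

\subsection{ReLU activation}
If $v=0$, then $w_0$ is already optimal. So assume $v\ne0$, and put $\bar v:=v/\norm v$. The factor $p$ is now an indicator, to which Fact \ref{fact:uniform} does not apply. We work instead with the continuous function
\[
h(z_1,z_2):=\big(\min\{z_2,\ z_1-z_2\}\big)_+^2,
\]
which vanishes outside the wedge $0<z_2<z_1$. Write $\Delta:=r-\xi=\sigma(w^\top x)-\sigma(v^\top x)$.

\begin{lemma}\label{lem:wedge}
For every $w\in W$ there is an orthonormal pair $e_1,e_2$, one of which is $\bar v$, such that
\[
p\,\Delta\,u\ge\tfrac12\norm{w-v}^2\,h(e_1^\top x,e_2^\top x)\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Since $\norm{w-v}\le\norm v$, we have $w^\top v\ge0$. Thus $v$ and $w$ are nonnegative combinations of $\bar v$ and some unit vector orthogonal to $\bar v$. Call these two vectors $e_1,e_2$, ordered so that $w-v=c_1e_1+c_2e_2$ has $|c_1|\ge|c_2|$, and let $z_i:=e_i^\top x$.

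The left side is nonnegative because $\sigma$ is non-decreasing, so we may assume $0<z_2<z_1$. Then $w^\top x\ge0$ and $v^\top x\ge0$, so the left side equals $u^2$. Finally, $|u|=|c_1z_1+c_2z_2|\ge|c_1|(z_1-z_2)$ and $c_1^2\ge\frac12\norm{w-v}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The triangle $0\le z_2\le z_1\le\alpha/\sqrt2$ lies in the disc of radius $\alpha$. Hence, for every orthonormal pair,
\begin{equation}\label{eq:mean}
\E\,h(e_1^\top x,e_2^\top x)\ge\beta\int_0^{\alpha/\sqrt2}\!\!\int_0^{z_1}h\,dz_2\,dz_1=\beta\int_0^{\alpha/\sqrt2}\frac{z_1^3}{12}\,dz_1=4\mu.
\end{equation}
On $[-B,B]^2$, the function $\sqrt h$ is at most $B/2$ and is $1$-Lipschitz in each argument. So $h$ is at most $B^2/4$ and is $B$-Lipschitz in each argument. In particular, \eqref{eq:mean} gives $B^2\ge16\mu$. Apply Fact \ref{fact:uniform} to $-h(z,\zeta)$ and to $-h(\zeta,z)$, with $\zeta=\bar v^\top x$. With probability at least $1-\delta$, we obtain both \eqref{eq:hoeffding} and
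\begin{equation}\label{eq:empirical}
\hE\,h(e_1^\top x,e_2^\top x)\ge4\mu-3B^2\eps_n\quad\text{for all orthonormal pairs containing }\bar v.
\end{equation}

Let $w\in W$ and $\rho:=\norm{w-v}\le1$. As $\sigma$ is non-decreasing and $1$-Lipschitz, we have $r^2/2\le\Delta^2+\xi^2\le\Delta u+\xi^2$. Also $p\in\{0,1\}$ and $2|\xi u|\le2B\rho|\xi|\le\mu\rho^2+B^2\xi^2/\mu$. Therefore
\[
p\Big(2ru-\frac{r^2}2\Big)\ge p\big(\Delta u+2\xi u-\xi^2\big)\ge p\,\Delta\,u-\mu\rho^2-\Big(1+\frac{B^2}\mu\Big)\xi^2.
\]
Insert this into \eqref{eq:progress}, and use Lemma \ref{lem:wedge}, \eqref{eq:empirical} and \eqref{eq:hoeffding}:
\[
P(w)\ge\mu\rho^2-\frac32B^2\eps_n-2\Big(1+\frac{B^2}\mu\Big)R\ge\mu\rho^2-\frac{3B^2R}\mu.
\]
The last step uses $B^2\eps_n\le a\eps_n\le R$ and $B^2\ge16\mu$. At the iterate of Lemma \ref{lem:stop}, it follows that $\rho^2$ is at most the minimum in the theorem. The proof is complete, since $F(w)\le\E[\xi^2]+\E[\Delta^2]\le2\,\opt+\Lambda\rho^2$.
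\end{proof}

\section{Conclusion and remaining open problems}
Both halves of the theorem follow from examining the first step at which gradient descent makes little progress. For strictly increasing activations, this lowers the approximation factor from $12\kappa^3+2$ to $2\kappa^2$. For the ReLU, it gives risk $O(\opt)+\eps$ from $O(\eps^{-2})$ samples, where the original bound gave $O(\opt^{1/2})+\eps$ from $O(\eps^{-4})$ samples.

We do not know whether the order $\kappa^2$ is necessary for gradient descent on the square loss. Also, like the original theorem, ours concerns some iterate before time $T$. We leave open whether the bound in Theorem \ref{thm:main}(a) holds for the last one.

\appendix
\section{Detailed comparison with the original theorem}\label{app:comparison}
Nothing in this appendix is used in the proofs above. Table \ref{tab:proofs} lists the steps of the original argument and what replaces them. Its last row also closes a gap. The original proof treats $\Delta^2\sigma'(w^\top x)$ as a Lipschitz function of $w$, but for the ReLU it jumps at $w^\top x=0$ whenever $v^\top x>0$. Such jumps need care: \citet{fss} showed that ReLU gradients have no dimension-free rate of uniform convergence in the worst case.

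\begin{table}[ht]
\centering
\caption{Comparison of the two proofs}\label{tab:proofs}
\smallskip
\begin{tabular}{p{3cm}p{6.3cm}p{5.6cm}}
\toprule
Step & \citet{fcg} & This paper\\
\midrule
Trajectory & two inductions (Lemmas 3.6, 3.11) & one stopping rule\\
\addlinespace
Risk bound & two auxiliary losses and their conversions (Claim 3.4, Lemma 3.5) & progress bounds $\hF(w)$ or $\norm{w-v}^2$ directly\\
\addlinespace
ReLU geometry & Lemma B.1 of \citet{ys}, and a separate case $w=0$ & Lemma \ref{lem:wedge} and the integral \eqref{eq:mean}\\
\addlinespace
ReLU sampling & a discontinuous loss & the Lipschitz function $h$\\
\bottomrule
\end{tabular}
\end{table}

Corollary \ref{cor:fcg} differs from the printed statement in three respects.

\medskip
\noindent\textbf{The iteration count for strictly increasing activations.} At the printed count $T=\lceil(\eta\gamma LBR)^{-1}\rceil$, Theorem \ref{thm:main}(a) gives, for all values of the parameters,
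\[
F(w_t)\le(2\kappa^2+L^2B)\,\opt+(10\kappa^2+L^2B)\,a\eps_n.
\]
When $\gamma^3B\le10L$, the coefficient of $\opt$ is below the printed $12\kappa^3+2$. In general a term linear in $B$ is unavoidable at this $T$, as the following example shows.

Take $d=1$, $\sigma(z)=z$, $L=\gamma=1$, $B\ge1$ and $\eta=1/(8B^2)$. Let $x=B$ with probability $1/(4B)$ and $x=0$ otherwise, and let $y-x$ be an independent uniform sign. Then $F(w)=\frac12+\frac B8(w-1)^2$, so $v=1$ and $\opt=\frac12$. Every $t<T$ satisfies $t\le2/(\eta B)$, whatever $n$ is. For each of these finitely many $t$, the law of large numbers gives, as $n\to\infty$,
\[
w_t\longrightarrow1-(1-\eta B/4)^t\le\eta Bt/4\le\tfrac12\qquad\text{almost surely}.
\]
Hence $\liminf_n\min_{t<T}F(w_t)\ge\frac12+\frac B{32}$. For $B=256$ this is $8.5$, while the printed bound tends to $14\,\opt=7$. The count in Corollary \ref{cor:fcg}(a) restores the printed bound for all parameters.

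\medskip
\noindent\textbf{The constant $a$.} The printed definition is $a_0=(|\sigma(B)|+B_Y)^2$. It is used as a bound on $\xi^2$, which in general requires both endpoints $\pm B$. We have $a=a_0$ for the ReLU, leaky ReLU, softplus, sigmoid and $\tanh$, and always $a_0\le a\le2a_0+8L^2B^2$. So using $a_0$ can only lengthen the run. It changes only the implied constant in the printed $n^{-1/2}$ term, by a factor depending on $L$ and $\gamma$.

\medskip
\noindent\textbf{The implied constant for the ReLU.} The printed coefficient of $\opt^{1/2}$ is $O(B\nu^{-1})$, and Appendix A of \citet{fcg} lets this notation hide polynomial factors in $B$. Corollary \ref{cor:fcg}(b) makes the hidden factor explicit as $206\max\{1,\Lambda\}$, which is an absolute constant if $B\le1$ or if $x$ is isotropic. Some dependence on scale is necessary. If $x$ is uniform on the disc of radius $B$ in $\R^2$ and $y$ is an independent uniform sign, then $F\ge\opt=\frac12$ everywhere, while $B\nu^{-1}=8\sqrt2\,\pi/B$ tends to $0$ as $B$ grows. The additional $n^{-1/2}$ term in the printed ReLU bound is not needed.

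\end{document}
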